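\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Block Bootstrap Training of Leverage-Constrained Portfolio Networks:\\ a Square-Root Threshold in Diffusion Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural network allocation strategies are often trained and tested on block bootstrap resamples of one price history, only a few times longer than the investment horizon. We ask when this procedure can be trusted. We fix the horizon $T$ and the history length $H$, and let the number $N$ of rebalancing dates grow. Log prices have a constant nondegenerate covariance and no jumps, the expected blocksize is $N^{o(1)}$ observations, and performance is measured by bounded Lipschitz functionals of the wealth paths. The deciding quantity is the gain of the strategy, that is, its Lipschitz constant in wealth, with a square-root modulus in time. Uniformly over all feasible strategies with gain at most $N^{1/2-\eps}$, whatever the size of the network, the bootstrap is asymptotically equivalent to a geometric Brownian motion with the historical mean drift. If the market is itself a geometric Brownian motion, the bootstrap error is therefore $O_P(\sqrt{T/H})+o(1)$. The exponent $1/2$ is sharp when the expected blocksize stays away from one. A sufficiently wide leverage-feasible network with gain at most $N^{1/2+\eps}$ then beats a diversified fixed-mix benchmark at any prescribed rate on all but a vanishing fraction of fresh resamples, although no strategy can do so in the true market.
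\end{abstract}

\section{Introduction}

Long-horizon investors have little data. In their study of high-inflation investment, \citet{NLF} optimize a ten-year strategy with $120$ rebalancing dates from about $28$ years of monthly returns. This history holds fewer than three disjoint copies of the horizon. They enlarge it with the stationary block bootstrap of \citet{PR}, train a leverage-feasible neural network (LFNN) on one set of resamples, and test it on another. On the test set, the network finishes ahead of a fixed-mix benchmark more than $90\%$ of the time.

This article addresses the following question: for which networks does performance on resampled paths reflect performance in the market?

Existing theory stops short of this question. \citet{NLF} prove that a large LFNN can approximate the optimal control, under a continuity assumption. \citet{VFL} and \citet{CD} prove convergence as the network and the number of training paths grow, the latter also for discontinuous controls. These results fix the rebalancing schedule, and their limit is the optimum for the law that generates the paths. In our setting that law is the bootstrap. \citet{NLFC} support resampled testing by showing that a training path and a test path are very unlikely to coincide. \citet{RS} show that large networks learn to anticipate a finite set of training paths, and give Rademacher bounds for independent paths. Fresh test paths expose that kind of overfitting, but they cannot expose a defect of the resampling law itself. \citet{LS} study the block bootstrap for the risk of time series forecasts, where there is no controlled state. \citet{BHX} obtain regret bounds that are uniform in the decision frequency, for repeated episodes in which the control acts on the drift. Here there is one history, and the control acts on the volatility as well.

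In Section \ref{sec:form}, we formulate the problem in a regime suggested by the data above. The history and the horizon are comparable, and each contains many blocks. We measure a strategy by its \emph{gain}, which records how strongly the allocation reacts to its inputs. In Section \ref{sec:main}, we show that the procedure changes character when the gain passes $N^{1/2}$, where $N$ is the number of rebalancing dates.

All results are asymptotic in $N$. They assume log prices with constant nondegenerate covariance and no jumps, and an expected blocksize of $N^{o(1)}$ observations. The contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item For gains up to $N^{1/2-\eps}$, the bootstrap law of the wealth paths is close, in the bounded Lipschitz metric, to their law under a geometric Brownian motion (GBM) with the historical mean drift. The error is polynomially small and uniform over all such strategies. Leverage, cash injections and any fixed number of assets are allowed (Theorem \ref{thm:below}).
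\item In a GBM market, this gives a generalization bound from a single history, with leading term of order $\sqrt{T/H}$. That term does not depend on the rebalancing frequency, the gain, the size of the network or the training algorithm (Corollary \ref{cor:below}).
\item The exponent $1/2$ cannot be raised if the expected blocksize stays away from one. Against a fixed-mix benchmark with at least two assets, some shallow LFNN with gain at most $N^{1/2+\eps}$ achieves any prescribed outperformance rate, almost without risk, on fresh resamples (Theorem \ref{thm:above}). Its capped tracking loss on the test set tends to zero, while its true loss in a GBM market does not (Corollary \ref{cor:above}).
\end{enumerate}

\section{Outperforming a benchmark on resampled data}\label{sec:form}

\subsection{Mathematical formulation}

We use the investment model of \citet{NLF}, with zero borrowing premium. There are $d\ge2$ assets and rebalancing dates $t_k=k\Delta$, where $\Delta=T/N$. Let $Z_k\in\R^d$ be the vector of log returns over $[t_{k-1},t_k]$. The active wealth $W$ and the benchmark wealth $\hat W$ start at $w_0>0$, receive cash at rate $c\ge0$, and satisfy
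\begin{equation}\label{eq:dyn}
W_{k+1}=W_k\,p(t_k,W_k,\hat W_k)^\top e^{Z_{k+1}}+c\Delta,\qquad
\hat W_{k+1}=\hat W_k\,\hat p^\top e^{Z_{k+1}}+c\Delta .
\end{equation}
The exponential is taken componentwise. The benchmark weights $\hat p$ are constant and lie in the unit simplex.

The first $N_l$ assets, $1\le N_l<d$, are long-only, and their total weight is at most $p_{max}\ge1$. The remaining weights have a common sign, and all weights sum to one. A negative wealth is held entirely in asset $N_l+1$. A strategy that obeys these rules is called \emph{admissible}. An LFNN is a sigmoid network with inputs $(t,w,\hat w)$ and outputs $o\in\R^{d+1}$, followed in solvent states by the map
\begin{equation}\label{eq:psi}
\psi(o)=\big(l\cdot\mathrm{Softmax}(o_1,\dots,o_{N_l}),\ (1-l)\cdot\mathrm{Softmax}(o_{N_l+1},\dots,o_d)\big),\qquad l=p_{max}\,\mathrm{Sigmoid}(o_{d+1}).
\end{equation}
Every LFNN is admissible.

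\subsection{Bootstrap resampling}

The investor observes $H$ years of data, that is, $n=H/\Delta$ log returns, again written $Z_1,\dots,Z_n$. We keep $T$ and $H$ fixed and let $N\to\infty$ along values for which $n$ is an integer.

\begin{assumption}\label{as:hist}
(Diffusion history) The cumulative log returns on $[0,H]$ have a fixed law, which is absolutely continuous with respect to the law of a centered Brownian motion with positive definite covariance $\Sigma$.
\end{assumption}

\begin{remark}
(Remark on Assumption \ref{as:hist}) By Girsanov's theorem, any bounded adapted drift is allowed, including one that switches between hidden regimes. The history may also be conditioned on an event of positive probability. Jumps and stochastic volatility are excluded.
\end{remark}

The stationary bootstrap with expected blocksize $b\ge1$ draws $I_1$ uniformly from $\mathbb Z/n\mathbb Z$. At each later step it sets $I_{k+1}=I_k+1$ with probability $1-1/b$. Otherwise it starts a new block at an independent uniform index. The resampled returns are $Z_{I_1},\dots,Z_{I_N}$. We write $\Pp^*$ for their law given the history.

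\begin{assumption}\label{as:block}
(Short blocks) The expected blocksize satisfies $b=N^{o(1)}$. For example, $b$ may be constant.
\end{assumption}

Let $\hat\mu=H^{-1}\sum_{i\le n}Z_i$ be the historical mean drift. Under the \emph{plug-in law} $\tP$, the $N$ returns are independent with distribution $\mathcal N(\hat\mu\Delta,\Sigma\Delta)$. A subscript $p$ on a probability or an expectation indicates the strategy used in \eqref{eq:dyn}.

\subsection{Choice of strategies and performance criteria}

Put $A=(\log N)^{2/3}$ and $\mathcal B=[e^{-A},e^A]^2$. These squares increase to the set of all positive wealth pairs.

\begin{definition}
(Gain) An admissible feedback strategy has gain at most $L$, written $p\in\Pi(L)$, if
\[
|p(t,y)-p(t',y')|\le L\big(|y-y'|+|t-t'|^{1/2}\big)
\]
for all rebalancing dates $t,t'$ and all wealth pairs $y,y'\in\mathcal B$.
\end{definition}

The map $\psi$ and the sigmoid are Lipschitz. Hence the gain of an LFNN is at most a constant times the product of the operator norms of its weight matrices. This bound can be checked after training.

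Let $\mathcal F$ be the set of functionals of the path $(W_k,\hat W_k)_{k\le N}$ that take values in $[0,1]$ and are $1$-Lipschitz in the maximum norm over dates. Up to a constant factor, $\mathcal F$ contains the capped cumulative tracking difference and cumulative shortfall criteria for a target rate $\beta>0$,
\[
F_{CD}=1\wedge\Delta\sum_{k=1}^N\big(e^{\beta t_k}\hat W_k-W_k\big)^2,\qquad
F_{CS}=1\wedge\Delta\sum_{k=1}^N\big((e^{\beta t_k}\hat W_k-W_k)^+\big)^2 .
\]
Any other fixed cap would serve equally well.

\section{The square-root threshold}\label{sec:main}

\subsection{Generalization below the threshold}

\begin{theorem}\label{thm:below}
(Uniform equivalence with the plug-in model) Let Assumptions \ref{as:hist} and \ref{as:block} hold, and fix $\eps\in(0,1/2]$. With probability tending to one over the history,
\[
\sup_{p\in\Pi(N^{1/2-\eps})}\ \sup_{F\in\mathcal F}\ \big|\E^*_pF-\tE_pF\big|\le N^{-\eps/7}.
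\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:below}.
\end{proof}

The supremum covers strategies that depend on the history in any way. By a \emph{GBM market} we mean that both historical and future log returns are independent with distribution $\mathcal N(\mu\Delta,\Sigma\Delta)$. In that case $\E_p$ denotes expectation over the future returns.

\begin{corollary}\label{cor:below}
(Generalization from one history) Consider a GBM market, let Assumption \ref{as:block} hold, and fix $\eps\in(0,1/2]$. Put $\Xi=H(\hat\mu-\mu)^\top\Sigma^{-1}(\hat\mu-\mu)$, which is chi-square with $d$ degrees of freedom. With probability tending to one,
\begin{equation}\label{eq:gen}
\sup_{p\in\Pi(N^{1/2-\eps})}\ \sup_{F\in\mathcal F}\ \big|\E^*_pF-\E_pF\big|\le\frac12\sqrt{\frac{T\,\Xi}{H}}+N^{-\eps/7}.
\end{equation}
On this event, any $\delta$-minimizer of $\E^*_pF$ over a subclass of $\Pi(N^{1/2-\eps})$ minimizes $\E_pF$ over that subclass to within $\delta+\sqrt{T\Xi/H}+2N^{-\eps/7}$.
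\end{corollary}
\begin{proof}
The relative entropy of $\tP$ with respect to the true law of the $N$ returns is $T\Xi/(2H)$. Pinsker's inequality and Theorem \ref{thm:below} give \eqref{eq:gen}. The last claim follows by applying \eqref{eq:gen} twice.
\end{proof}

An average of $F$ over $N_{test}$ fresh resamples estimates $\E_p^*F$ with standard error at most $1/(2\sqrt{N_{test}})$. Below the threshold, therefore, drift estimation is the only source of error in a large resampled test that survives the limit. It need not be small. For $d=4$, $T=10$ and $H=28$, the first term in \eqref{eq:gen} has root mean square about $0.6$.

\subsubsection{Insights from the proof}

A standard Gronwall estimate lets errors grow by a factor $e^{CL^2T}$ under a strategy of gain $L$. This would limit the gain to order $\sqrt{\log N}$. Three observations extend the range to $N^{1/2-\eps}$.

First, only one state variable is controlled. Below the threshold, two copies of the active wealth keep their order unless a return is exceptionally large. Their distance is then essentially a martingale under the risk-neutral law. This is a discrete form of a classical property of one-dimensional diffusions \citep{YW,Hobson}. Second, two copies of the benchmark can be brought together by reflection coupling \citep{LR}, regardless of the strategy. Together these facts show that the cost-to-go is essentially Lipschitz, with constant $N^{o(1)}$.

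This lets us replace the blocks one at a time, as in Lindeberg's proof of the central limit theorem. Lipschitz regularity alone leaves a total error of $N^{o(1)}$, which is not enough. The third observation is that a Cameron--Martin shift of the next few returns can absorb the effect of a block. What remains is linear in the block sum to leading order, and the plug-in model matches the mean of that sum exactly.

\subsection{Spurious outperformance above the threshold}

\begin{assumption}\label{as:above}
(Nontrivial blocks and benchmark) We have $\liminf_N b>1$, and $\hat p$ has at least two positive entries.
\end{assumption}

\begin{theorem}\label{thm:above}
(Any target is attainable on resamples) Let Assumptions \ref{as:hist}, \ref{as:block} and \ref{as:above} hold. Fix $\beta>0$ and $\eps\in(0,1/4]$. With probability tending to one over the history, there is an LFNN $p\in\Pi(N^{1/2+\eps})$ with one hidden layer, of unrestricted width, such that
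\[
\Pp^*_p\Big(\max_{k\le N}\big|\log(W_k/\hat W_k)-\beta t_k\big|\le N^{-\eps/40}\Big)\ge1-N^{-\eps/10}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:above}.
\end{proof}

\begin{corollary}\label{cor:above}
(Failure of resampled testing) Consider a GBM market under the hypotheses of Theorem \ref{thm:above}, and let $F$ be $F_{CD}$ or $F_{CS}$.
\begin{enumerate}[label=(\roman*)]
\item The infimum of $\E_p^*F$ over LFNNs in $\Pi(N^{1/2+\eps})$ with one hidden layer tends to zero in probability.
\item There is $c_0>0$, independent of $N$, such that $\E_pF\ge c_0$ for every admissible nonanticipating strategy.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

Above the threshold, any training method that approaches the bootstrap optimum thus reports a test loss that no strategy can deliver. This is a property of the law $\Pp^*$, so neither a new random seed nor a larger test set reveals it. The blocks are responsible, since part (i) fails for $b=1$ (Remark \ref{rem:iid}).

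\subsubsection{Insights from the construction}

The network does not observe past returns, but it can record one in its own wealth. It steers the log wealth ratio onto a lattice of spacing $\sqrt\Delta$, and then takes a fixed position for one period. The displacement from the lattice reveals which of $K$ cells contains the latest return. Reading this requires a gain of about $K\sqrt N$. The use of a quantized state to pass information to a later decision goes back to \citet{Wits}.

Within a block, the next return is the historical successor of the latest one. Each cell contains about $n/K$ observations. By chance, the mean of their successors is about $\sqrt{K/n}$ standard deviations away from zero. Trading on its sign yields an annual drift of about $\sqrt{K/H}$, up to a factor $N^{o(1)}$. For large $K$, this is enough to hold the portfolio on any target path.

\section{Conclusion}

For diffusion histories with constant covariance and short blocks, the validity of bootstrap training changes when the gain of the strategy passes $N^{1/2}$. Below this level, networks of any size behave on resamples as they would in a GBM with the historical drift. Above it, networks that see only time and two wealth values can produce arbitrary outperformance on the test set. A bound on the product of the weight norms is enough to remain in the first regime.

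The results have limits. They do not cover jumps, stochastic volatility, blocks of fixed calendar length, unbounded criteria, or gains of order $N^{1/2+o(1)}$. Theorem \ref{thm:above} does not bound the width of the network or assert that gradient descent finds it. In particular, it does not show that the ten-node network of \citet{NLF} overfits.

\appendix

\section{Technical details of resampling}

\subsection{Notation and conventions}

Throughout, $N$ is large, and
\[
s=\sqrt\Delta,\qquad J=\lceil b\log^2N\rceil,\qquad \K_r=[-r,r]^2 .
\]
We write $x\prec y$, or $x=\Op(y)$, if $|x|\le N^{o(1)}y$. The factor $N^{o(1)}$ is deterministic and uniform over strategies, dates and states. Thus $J\prec1$ and $e^{A}\prec1$. Note also that $n^{-1/2}\asymp s$. The letters $C,c_1,c_2,\dots$ denote positive constants. An event is \emph{overwhelming} if its complement has probability $O(N^{-r})$ for every $r$.

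By absolute continuity, it suffices to prove both theorems for a centered Brownian history, and we assume this from now on. Call a return $z$ \emph{regular} if $|z|\le s\log N$. With probability tending to one,
\begin{equation}\label{eq:good}
Z_1,\dots,Z_n\text{ are regular}\quad\text{and}\quad|\hat\mu|\le(\log N)^{1/4}.
\end{equation}
We consider $\Pp^*$ and $\tP$ only for such histories.

In the wealth dynamics we replace every irregular return by $0$. This does not affect bootstrap paths, and it does not affect plug-in paths on an overwhelming event. Wealth then stays positive, and $X_k=(\log W_k,\log\hat W_k)$ satisfies
\begin{equation}\label{eq:logdyn}
X_{k+1}=\Big(\varphi\big(X_k^1+\log p_k(X_k)^\top e^{Z_{k+1}}\big),\ \varphi\big(X_k^2+\log\hat p^\top e^{Z_{k+1}}\big)\Big),\qquad\varphi(y)=\log(e^y+c\Delta),
\end{equation}
where $p_k(x)=p(t_k,e^x)$. The map $\varphi$ is increasing and $1$-Lipschitz. Admissible weights are bounded and sum to one. Hence, for such weights $p,p'$, regular $z$ and $y\ge-2A$,
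\begin{equation}\label{eq:basic}
\varphi(y)-y\prec\Delta,\qquad\log p^\top e^z-p^\top z\prec\Delta,\qquad\log p^\top e^z-\log p'^\top e^z\prec s|p-p'|.
\end{equation}
In particular, a step from a state in $\K_{A+1}$ has length $\Op(s)$.

\subsection{Concentration estimates}

Let $P^a$ be the law of $a$ independent $\mathcal N(0,\Sigma\Delta)$ returns, and let $\widetilde P^a$ be the corresponding plug-in law. Let $P_n^a$ be the empirical law of the $n$ circular blocks of length $a$ in the history. The next lemma uses the colouring argument of \citet{Janson}.

\begin{lemma}\label{lem:bern}
(One function) Let $a\le3J$. Let $P'$ be either $P_n^a$ or the law of the first $a$ returns under $\Pp^*$. Let $G$ be a deterministic function with $|G|\le1$ and $P^aG^2\le v^2$. For $t\ge1$, with probability at least $1-2e^{-t}$ over the history,
\[
|P'G-P^aG|\le C\big(av\sqrt{t/n}+a^2t/n\big).
\]
\end{lemma}
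\begin{proof}
In both cases, the law of the index vector is invariant under a common cyclic shift. Its entries are distinct with probability at least $1-a^2/n$.

Fix a vector $i$ with distinct entries, and put $T_i=n^{-1}\sum_{r=1}^nG(Z_{i_1+r},\dots,Z_{i_a+r})-P^aG$. Each summand shares a variable with fewer than $a^2$ others. The summands therefore split into $a^2$ classes, each consisting of independent variables. H\"older's inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
\[
\E e^{\lambda T_i}\le\exp(a^2\lambda^2v^2/n),\qquad|\lambda|\le n/(2a^2).
\]
By shift invariance, $P'G-P^aG$ is within $4a^2/n$ of a deterministic convex combination of the $T_i$. By Jensen's inequality, that combination satisfies the same exponential bound. Chernoff's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:chain}
(A class of functions) Let $a\le J$ and $1\le\Lambda\le n$. Let $\mathcal G$ be a deterministic class of functions bounded by $B$. Suppose that, for each $\delta\in[1/N,1]$, it has a $\delta B$-net in the supremum norm of log-cardinality at most $\Lambda/\delta^2$. On the intersection of \eqref{eq:good} with an overwhelming event,
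\[
\sup_{G\in\mathcal G}|(P_n^a-\widetilde P^a)G|\prec Bs\sqrt\Lambda .
\]
\end{lemma}
\begin{proof}
Chain through nets at the scales $\delta_j=2^{-j}\ge\sqrt{\Lambda/n}$. At level $j$ there are at most $\exp(2\Lambda/\delta_j^2)$ links, each bounded by $3\delta_jB$. Apply Lemma \ref{lem:bern} to the normalized links with $t=2\Lambda/\delta_j^2+\log^2N$. Each of the $O(\log N)$ levels contributes $\Op(B\sqrt{\Lambda/n})$, and so does the final approximation error. This proves the bound with $P^a$ in place of $\widetilde P^a$. The total variation distance between these two laws is at most $C\sqrt a\,s|\hat\mu|\prec s$.
\end{proof}

We also use the entropy bound of \citet{KT}. The $L$-Lipschitz maps from a square of side $r$ into a fixed bounded subset of $\R^d$ have an $\alpha$-net of log-cardinality at most $C(Lr/\alpha)^2+C\log(2/\alpha)$, for $0<\alpha\le1$.

\section{Technical details below the threshold}\label{app:below}

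Put $L=N^{1/2-\eps}$ and $\eta=Ls$. Then $s\le\eta\asymp N^{-\eps}$. For $p\in\Pi(L)$, we compose each $p_k$ with the projection onto $\K_A$. This modification is removed at the end of the proof. It gives
\begin{equation}\label{eq:lip}
|p_j(x)-p_k(y)|\prec L|x-y|+\eta|j-k|\qquad\text{for all }x,y\in\R^2 .
\end{equation}

\subsection{Stability of the plug-in model}

\begin{lemma}\label{lem:fluct}
(Fluctuations) Start the process at $X_k=x$ under $\tP$. On an overwhelming event, all returns are regular and, for all $j\ge k$,
\[
e^{-A/4}W_k\le W_j\le e^{A/4}(W_k+cT),
\]
and likewise for $\hat W$. If $x\in\K_A$, then on this event we also have $|X_j-x|\prec\sqrt{t_j-t_k}$.
\end{lemma}
\begin{proof}
For $i<j$, let $g_{ij}=\sum_{l=i}^{j-1}\log p_l(X_l)^\top e^{Z_{l+1}}$, and put $g_{jj}=0$. When all returns are regular, $g_{ij}$ is the sum of three terms. The first is a martingale with conditionally Gaussian increments of variance at most $C\Delta$. The second is a drift of size at most $C|\hat\mu|(t_j-t_i)$. The third is bounded by $C\sum_l|Z_{l+1}|^2$, which is at most $C\Delta(j-i+\log^2N)$ on an overwhelming event. A union bound shows that, on an overwhelming event,
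\[
|g_{ij}|\le(\log N)^{3/5}\sqrt{t_j-t_i}\le A/4\qquad\text{for all }k\le i<j\le N .
\]
The claims now follow from $W_j=W_ke^{g_{kj}}+c\Delta\sum_{k<i\le j}e^{g_{ij}}$. The benchmark is treated in the same way.
\end{proof}

\begin{lemma}\label{lem:stab}
(Stability uniform in the gain) Let $\Psi(X_k,\dots,X_N)$ take values in $[0,1]$ and be $1$-Lipschitz in the maximum norm. Put $Q(x)=\tE_p[\Psi\mid X_k=x]$. Then
\[
|Q(x)-Q(x')|\prec|x-x'|+N^{-10},\qquad x,x'\in\K_A .
\]
\end{lemma}
\begin{proof}
It suffices to change one coordinate at a time, by an amount $\delta\le1$. In each case we construct a coupling with
\begin{equation}\label{eq:couple}
\tE\Big[1\wedge\max_{j\ge k}|X_j-X_j'|\Big]\prec\delta+N^{-10}.
\end{equation}

\emph{Step 1: different active wealth.} This step is valid for all starting points in $\R^2$. Use the same returns for both copies, so that the benchmarks agree. Put $\Gamma_j=W_j-W_j'$, and let $R_j$ be the vector of simple returns used in \eqref{eq:logdyn}. For $w\ge w'>0$ we have $w'\log(w/w')\le w-w'$. By \eqref{eq:lip}, the vector of amounts invested is therefore $\Op(L)$-Lipschitz in the active wealth. Since the weights sum to one,
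\[
\Gamma_{j+1}=\Gamma_j(1+\theta_j^\top R_{j+1}),\qquad|\theta_j|\prec L,
\]
where $\theta_j$ is known at date $j$. The last factor is positive, because $\theta_j^\top R_{j+1}\prec\eta$.

Let $\Pp^0$ be the risk-neutral law, under which the returns are independent with distribution $\mathcal N(-\frac12\mathrm{diag}(\Sigma)\Delta,\Sigma\Delta)$. Only the truncation prevents $R_j$ from being centered under $\Pp^0$, so $|\E^0R_j|\le N^{-3}$. Hence $|\Gamma_j|(1+N^{-2})^{-j}$ is a $\Pp^0$-supermartingale, and
\[
\Pp^0\Big(\max_j|\Gamma_j|\ge y\Big)\le2|\Gamma_k|/y .
\]
Under $\tP$, the variable $\log(d\tP/d\Pp^0)$ is Gaussian with mean and variance $O(\sqrt{\log N})$. It is thus at most $(\log N)^{9/10}$ on an overwhelming event, on which the density is $\Op(1)$. Intersect this event with those of Lemma \ref{lem:fluct} for the two copies. On the intersection,
\[
|X_j-X'_j|\le\frac{e^{A}|\Gamma_j|}{W_k\wedge W_k'},\qquad\text{while}\qquad|\Gamma_k|\le2\delta\,(W_k\wedge W_k').
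\]
It follows that $\tP(\max_j|X_j-X_j'|>y)\prec\delta/y+N^{-10}$. Integrating over $y\in[N^{-10},1]$ proves \eqref{eq:couple}.

\emph{Step 2: different benchmark wealth.} Suppose that $X_k^2-X_k'^2=\delta>0$. Write
\[
Z_j=Z_j^\perp+\zeta_j\mathbf 1,\qquad\zeta_j=\frac{\mathbf 1^\top\Sigma^{-1}(Z_j-\hat\mu\Delta)}{\mathbf 1^\top\Sigma^{-1}\mathbf 1}.
\]
The variables $Z_j^\perp$ and $\zeta_j$ are independent, and $\log\hat p^\top e^{Z_j}=\zeta_j+\log\hat p^\top e^{Z_j^\perp}$. Give both copies the same $Z_j^\perp$. Realize $\zeta_j$ and $\zeta'_j$ as increments of scalar Brownian motions $B$ and $B'$. Take $dB'=-dB$ until the first time $\tau$ at which the gap
\[
X_j^2-X_j'^2+2(B_t-B_{t_j}),\qquad t\in[t_j,t_{j+1}],
\]
vanishes, and take $dB'=dB$ afterwards. The gap is computed from the untruncated benchmarks, which agree with the truncated ones on an overwhelming event. By L\'evy's characterization, $B'$ is a Brownian motion independent of the $Z_j^\perp$, so both copies have the correct law.

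Since $\varphi$ is increasing and $1$-Lipschitz, the gap before $\tau$ is at most $\delta+2(B_t-B_{t_k})$. Therefore
\begin{equation}\label{eq:tau}
\tP(\tau>t_k+t)\le C\delta/\sqrt t,\qquad0<t\le T-t_k .
\end{equation}
Let $k'$ be the first index with $t_{k'}\ge\tau$, or $N$ if there is none. We work on the events of Lemma \ref{lem:fluct}. If $\tau\le t_{k+1}$, then $Z'_{k+1}=Z_{k+1}+\delta\mathbf 1$, and \eqref{eq:basic} and \eqref{eq:lip} give $|X_{k+1}-X_{k+1}'|\prec\delta$. If $\tau>t_{k+1}$, then Lemma \ref{lem:fluct} gives
\[
\max_{k\le j\le k'}|X_j-X_j'|\prec\delta+\sqrt{\tau\wedge T-t_k}.
\]
By \eqref{eq:tau}, $\tE[\sqrt{\tau\wedge T-t_k};\,\tau>t_{k+1}]\le C\delta\log N$. This proves \eqref{eq:couple} with the maximum restricted to $j\le k'$. If $k'<N$, the benchmarks agree at $k'$ and all later returns are common. Step 1, applied conditionally at $k'$, bounds the rest of the path.
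\end{proof}

\subsection{Replacing one block}

Put $m=\lceil N^{\eps/3}\rceil$. Given a strategy, a date $k$ and a state $x$, let $\Phi(z)$ be the state reached from $X_k=x$ along the return sequence $z$.

\begin{lemma}\label{lem:block}
(One block) With probability tending to one, the following holds simultaneously for all $p\in\Pi(L)$, $a\le J$, $k\le N-a$, $x\in\K_A$ and all $1$-Lipschitz $Q:\R^2\to[0,1]$. Here $z$ denotes a block of length $a$.
\begin{enumerate}[label=(\roman*)]
\item If $G(z)=Q(\Phi(z))$, then $(P_n^a-\widetilde P^a)G\prec\Delta$.
\item If $k+a+m\le N$ and $G(z)=\int Q(\Phi(z,V))\,\widetilde P^m(dV)$, then $(P_n^a-\widetilde P^a)G\prec\Delta N^{-\eps/6}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A union bound allows us to fix $k$ and $a$. We set all functions equal to zero on blocks that contain an irregular return. This changes their integrals by $O(N^{-10})$.

\emph{Step 1: short windows.} Consider $\ell\le2m$ regular returns. The state stays in a square of side $\Op(\ell s)$ around $x$. On this square, all allocations in the window are within $\Op(\eta\ell)$ of $p_k(x)$. Let $\sigma$ be the matrix with rows $p_k(x)^\top$ and $\hat p^\top$. By \eqref{eq:basic} and $\Delta\le\eta s$,
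\begin{equation}\label{eq:lin}
\Phi(z_1,\dots,z_\ell)=x+\sigma\sum_{j\le\ell}z_j+\Op(\eta\ell^2s).
\end{equation}
Suppose that two strategies differ by at most $\alpha$ on the square during the window. The distance $e_j$ between their states satisfies $e_{j+1}\le(1+\Op(\eta))e_j+\Op(\alpha s)$. Since $\eta m\asymp N^{-2\eps/3}$, their endpoints differ by $\Op(\alpha\ell s)$. The same recursion shows that moving $x$ and the returns by $N^{-10}$, while keeping the returns regular, moves the endpoint by at most $N^{-9}$. Finally, for $N^{-2}\le\alpha\le1$, the restrictions of the strategies to this window and square have an $\alpha$-net of log-cardinality
\begin{equation}\label{eq:ent}
\Op\big(\ell(\eta\ell/\alpha)^2+\ell\big).
\end{equation}

\emph{Step 2: proof of (i).} We have $G(z)-Q(x)=q(\Phi(z)-x)$, where $q$ is $1$-Lipschitz and $q(0)=0$. These functions are $\Op(s)$. Round $x$ to a grid of mesh $N^{-10}$, cover the strategies with $\alpha=\delta$, and cover the functions $q$ to accuracy $\delta s$. This gives an $\Op(\delta s)$-net of log-cardinality $\Op(\delta^{-2})$. Lemma \ref{lem:chain} applies with $B\prec s$ and $\Lambda\prec1$.

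\emph{Step 3: absorbing the block.} For (ii), let $S=\sum_jz_j$ and substitute $V_j=U_j-S/m$. This gives
\[
G(z)=\int Q\big(\Phi(z,U-S/m)\big)\,\mathcal E\ \widetilde P^m(dU),\qquad\mathcal E=\exp\big(h^\top\omega-|h|^2/2\big),
\]
where
\[
h=(m\Delta\Sigma)^{-1/2}S,\qquad\omega=(m\Delta\Sigma)^{-1/2}\sum_j(U_j-\hat\mu\Delta).
\]
Here $|h|\prec m^{-1/2}$, and $\omega$ is standard Gaussian. The set
\[
\mathcal U=\{|\omega|\le\log N,\ \max_j|U_j|\le\tfrac12s\log N\}
\]
is overwhelming and does not depend on $z$. On it, the returns $U_j-S/m$ are regular and $\mathcal E\le2$.

Let $x^\circ=\Phi(0,U)$, where $0$ is the block of $a$ zero returns. Put $D(z)=\Phi(z,U-S/m)-x^\circ$. The two return sequences have the same sum. Hence \eqref{eq:lin} gives, on $\mathcal U$,
\[
|D(z)|\prec\eta m^2s,\qquad|x^\circ-x|\prec s\sqrt m+\eta m^2s\prec s\sqrt m .
\]
Write $r=\mathcal E-1-h^\top\omega$. Since $\mathcal E$ has mean one and a bounded second moment,
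\begin{align}
G(z)=Q(x)&+\int_{\mathcal U}\big(Q(x^\circ)-Q(x)\big)(1+h^\top\omega)\,d\widetilde P^m+\int_{\mathcal U}\big(Q(x^\circ)-Q(x)\big)\,r\,d\widetilde P^m\notag\\
&+\int_{\mathcal U}\big(Q(x^\circ+D(z))-Q(x^\circ)\big)\,\mathcal E\,d\widetilde P^m+O(N^{-10}).\label{eq:three}
\end{align}

\emph{Step 4: the three integrals.} The first integral is affine in $S$. Each position of a circular block has empirical mean $\hat\mu\Delta$, so $P_n^aS=\widetilde P^aS$. This integral therefore contributes only $O(N^{-10})$.

For the second integral, regard $r$ as a function of $z$ indexed by $|\omega|\le\log N$. This class is bounded by $\Op(1/m)$, and rounding $\omega$ shows that we may take $\Lambda\prec1$. By Lemma \ref{lem:chain}, the integral contributes $\Op(s\sqrt m\cdot s/m)=\Op(\Delta m^{-1/2})$.

For the third integral, consider the class of all functions $z\mapsto q(D(z))\,\mathcal E$, with $q$ as in Step 2. Let $p,x,U,\omega,q$ vary freely within the bounds above. In particular, $\omega$ is a separate parameter, so the class does not depend on the history. It is bounded by $\Op(\eta m^2s)$. Rounding $(x,U,\omega)$ to mesh $N^{-10}$ costs log-cardinality $\Op(m)$. Covering the strategies with $\alpha=\delta\eta m$ costs $\Op(m/\delta^2)$ by \eqref{eq:ent}, and changes $D$ by $\Op(\delta\eta m^2s)$. Covering the functions $q$ to the same accuracy on the range of $D$ costs $\Op(\delta^{-2})$. Lemma \ref{lem:chain} thus applies with $B\prec\eta m^2s$ and $\Lambda\prec m$. The integral contributes $\Op(\Delta\eta m^{5/2})$.

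Both $m^{-1/2}$ and $\eta m^{5/2}$ are of order $N^{-\eps/6}$, which proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:below}}

Fix a history that satisfies \eqref{eq:good} and Lemma \ref{lem:block}, and fix $p$ and $F$. Condition on the block boundaries $0=k_0<k_1<\dots<k_\nu=N$. Except with probability $Ne^{-\log^2N}$, every block has length at most $J$, and we assume this. The blocks are now independent, and a block of length $a$ has law $P_n^a$.

Put $M=\lceil N^{1/3}\rceil$. Choose a set $\mathcal T_0$ of $O(N/M)$ block boundaries that contains $0$ and $N$ and has gaps at most $2M$. Define
\[
\chi=1\wedge\Big(A/2+1-\max_{k\in\mathcal T_0}|X_k|_\infty\Big)^+,\qquad\Psi=\chi F^\circ .
\]
Here $F^\circ$ is $F$ evaluated on the piecewise constant wealth path built from the states $X_k$, $k\in\mathcal T_0$, projected onto $\K_A$. The functional $\Psi$ depends only on these states, and its Lipschitz constant is $\Op(1)$. From a state in $\K_{A/2+1}$, the process moves by $\Op(Ms)=\Op(N^{-1/6})$ during the next $4M$ steps. Therefore
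\begin{equation}\label{eq:cut}
\chi>0\ \Longrightarrow\ X_k\in\K_{A/2+2}\text{ for all }k,\qquad\text{and}\qquad|F-\Psi|\le1-\chi+\Op(N^{-1/6}).
\end{equation}

Let $a_i=k_{i+1}-k_i$. Let $v_i$ be the expectation of $\Psi$ when the first $i$ blocks are resampled and all later returns follow the plug-in law. Then $v_{i+1}-v_i$ is the expectation of $(P_n^{a_i}-\widetilde P^{a_i})G_i$. Here $G_i(z)$ is the plug-in conditional expectation of $\Psi$, given the path up to $k_i$ and given that the next block is $z$.

If $X_k\notin\K_{A/2+1}$ for some $k\in\mathcal T_0$ with $k\le k_i$, then $G_i=0$. Otherwise the process stays in $\K_A$ up to date $(k_{i+1}+m)\wedge N$. No date of $\mathcal T_0$ lies strictly inside a block, so $G_i$ has the form in Lemma \ref{lem:block}(i). If $\mathcal T_0$ does not meet $(k_i,k_{i+1}+m]$, then $G_i$ also has the form in Lemma \ref{lem:block}(ii). In each case $Q$ is a plug-in conditional expectation of $\Psi$, with the past states held fixed. By Lemma \ref{lem:stab} and inf-convolution, $Q$ agrees on $\K_A$, up to $\Op(N^{-10})$, with an $\Op(1)$-Lipschitz function from $\R^2$ to $[0,1]$. Lemma \ref{lem:block} therefore applies after rescaling.

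Part (ii) is unavailable for at most $(m+1)|\mathcal T_0|$ blocks, and for these we use part (i). Summing over the blocks gives
\[
|v_\nu-v_0|\prec N\Delta N^{-\eps/6}+\frac{mN}{M}\Delta\prec N^{-\eps/6}.
\]
By Lemma \ref{lem:fluct}, $\chi=1$ on a $\tP$-overwhelming event. Taking $F\equiv1$ and averaging over the boundaries, we obtain $\E_p^*(1-\chi)\prec N^{-\eps/6}$. By \eqref{eq:cut}, it follows that $|\E^*_pF-\tE_pF|\prec N^{-\eps/6}$ for every $F\in\mathcal F$, and that
\begin{equation}\label{eq:exit}
\Pp_p^*\big(X_k\notin\K_{A/2+2}\text{ for some }k\big)\prec N^{-\eps/6}.
\end{equation}
The modified and original dynamics agree on regular paths that stay in $\K_A$. Removing the modifications thus costs another $\Op(N^{-\eps/6})$. This proves the theorem.\qed

\section{Technical details above the threshold}\label{app:above}

\subsection{A spurious signal}

Choose $i\ne j$ with $u_0=\min(\hat p_i,\hat p_j)>0$. Let $\mathbf v$ be the difference of the $i$-th and $j$-th coordinate vectors. For $|u|\le u_0$, the allocation $\hat p+u\mathbf v$ lies in the unit simplex and is admissible. To each return $Z$ we associate $\xi=\mathbf v^\top Z/s$. The historical values $\xi_1,\dots,\xi_n$ are independent centered Gaussians with a fixed positive variance.

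Put $K=\lceil N^{\eps/2}\rceil$. For $1\le l\le K$, let $f_l$ be the $1$-periodic tent function of height one supported on $[(l-1)/K,l/K]$ modulo one. Let $\mathcal H$ be the set of the $2^K$ functions $\sum_l\pm f_l$. Each is bounded by one and is $2K$-Lipschitz.

\begin{lemma}\label{lem:signal}
(Size of the signal) With probability tending to one,
\[
\gamma:=\max_{f\in\mathcal H}\E^*\big[f(u_0\xi_{I_1})\,\xi_{I_2}\big]\ge c_1\sqrt{K/n}.
\]
\end{lemma}
\begin{proof}
Let $T_l=\sum_{r<n}f_l(u_0\xi_r)\xi_{r+1}$ and $\Theta=n^{-1}\sum_l|T_l|$. A new block at the second step contributes at most $|n^{-1}\sum_r\xi_r|$ to the expectation, and the circular pair contributes at most $|\xi_1|/n$. Hence $\gamma=(1-1/b)\Theta+O_P(n^{-1/2})$.

The variable $u_0\xi_r$ modulo one has a density bounded above and below, and the terms of $T_l$ are orthogonal. Thus $\E T_l^2\asymp n/K$. The odd terms and the even terms each form a sum of independent centered variables, so $\E T_l^4\le C(n/K)^2$. By H\"older's inequality, $\E|T_l|\ge(\E T_l^2)^{3/2}/(\E T_l^4)^{1/2}$. Hence $\E\Theta\ge c_2\sqrt{K/n}$.

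Since $\sum_lf_l\le1$, replacing $\xi_r$ by $\xi_r'$ changes $n\Theta$ by at most $2|\xi_{r+1}|+|\xi_r-\xi_r'|$. The Efron--Stein inequality gives $\mathrm{Var}\,\Theta\le C/n$. The claim follows because $K\to\infty$ and $\liminf b>1$.
\end{proof}

\subsection{The strategy and its drift}

Let $Y_k=\log(W_k/\hat W_k)-\beta t_k$, which is a function of the network inputs. If the allocation at date $k$ is $\hat p+u_k\mathbf v$ and $X_k\in\K_A$, then \eqref{eq:basic} gives
\begin{equation}\label{eq:Y}
Y_{k+1}=Y_k+s\,u_k\xi_{k+1}+\Op(\Delta).
\end{equation}
From here on, $\xi_{k+1}$ refers to the return earned along the investment path.

Let $f\in\mathcal H$ attain $\gamma$. By Taylor expansion, there is a constant $\kappa\in(0,u_0]$ with $\E|1+\kappa\xi|^{1/2}<1$ for the Gaussian variable $\xi$. Divide the dates into cycles of length $2J+2$. Within each cycle, use
\begin{equation}\label{eq:policy}
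u_k=\begin{cases}
0&\text{on the first $J$ dates (wait)},\\
\kappa\,\mathrm{dist}(Y_k/s,\mathbb Z)&\text{on the next $J$ dates (reset)},\\
u_0&\text{on the next date (record)},\\
-u_0\,\mathrm{clip}(Y_k)\,f(Y_k/s)&\text{on the last date (trade)},
\end{cases}
\end{equation}
where $\mathrm{clip}$ is the projection onto $[-1,1]$. On a neighbourhood of $\mathcal B$, this strategy has Lipschitz constant $\Op(K/s)$ in the wealth pair.

\begin{lemma}\label{lem:drift}
(Mean reversion under the bootstrap) With probability tending to one, $\lambda=u_0\gamma/s$ is at least $c_3\sqrt K$ and the following holds. Suppose that a complete cycle starts at date $k$, with $|Y_k|\le1/2$ and $|X_k^2|\le A/2+2$. Then the increment $\delta Y=Y_{k+2J+2}-Y_k$ satisfies $\delta Y\prec s$ and
\[
\E^*[\delta Y\mid I_1,\dots,I_k]=-\lambda Y_k\Delta+\Op(\Delta).
\]
\end{lemma}
\begin{proof}
The bound on $\lambda$ is Lemma \ref{lem:signal}, and $\delta Y\prec s$ follows from \eqref{eq:Y}.

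Except with conditional probability $e^{-\log^2N}$, a new block starts during the waiting phase. Let $\nu$ be the first waiting date such that return $\nu+1$ starts a new block. Given $\nu$ and the path up to $\nu$, the remaining $a\le2J+2$ returns of the cycle form a fresh stationary bootstrap sequence. Moreover, $Y_\nu=Y_k+\Op(\Delta)$.

Let $r=k+2J$ be the recording date. By \eqref{eq:Y},
\begin{equation}\label{eq:dY}
\delta Y=-u_0s\,Y_\nu f(u_0\xi_{r+1})\xi_{r+2}+sG^0-u_0sG^1+\Op(\Delta),
\end{equation}
where
\[
G^0=\sum_{l=k+J}^{r}u_l\xi_{l+1},\qquad G^1=\big[\mathrm{clip}(Y_{r+1})f(Y_{r+1}/s)-Y_\nu f(u_0\xi_{r+1})\big]\xi_{r+2}.
\]
By stationarity of the bootstrap, the first term of \eqref{eq:dY} has conditional mean $-u_0s\gamma Y_\nu$. Since $\gamma\prec1$, this equals $-\lambda Y_k\Delta+\Op(\Delta)$. It remains to show that $G^0$ and $G^1$ have conditional means $\Op(s)$. We prove this uniformly in $\nu$, in $f\in\mathcal H$, and in states $X_\nu$ with $|Y_\nu|\le3/4$ and $|X_\nu^2|\le A/2+3$.

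For fixed $\nu$, $f$ and $X_\nu$, both $G^0$ and $G^1$ are deterministic functions of $a$ returns, bounded by $\Op(1)$. As always, irregular returns are replaced by zero. This truncation is symmetric, so $P^aG^0=P^aG^1=0$.

Put $\rho_l=\mathrm{dist}(Y_l/s,\mathbb Z)$. During the reset phase, \eqref{eq:Y} gives
\[
\rho_{l+1}\le\rho_l\,|1\pm\kappa\xi_{l+1}|+\Op(s),
\]
with a sign that is known at date $l$. Hence $P^a\rho_{l+1}^{1/2}\le\vartheta P^a\rho_l^{1/2}+\Op(s^{1/2})$ for a constant $\vartheta<1$. After $J\ge\log^2N$ steps we have $P^a\rho_r^{1/2}\prec s^{1/2}$.

Next, $Y_{r+1}/s=Y_r/s+u_0\xi_{r+1}+\Op(s)$ and $\mathrm{clip}(Y_{r+1})=Y_\nu+\Op(s)$. Since $f$ is periodic and $2K$-Lipschitz, $G^1\prec1\wedge K(\rho_r+s)$. The inequality $(1\wedge y)^2\le\sqrt y$ now yields
\[
P^a(G^1)^2\prec(Ks)^{1/2}.
\]

Each step of the dynamics is $N$-Lipschitz in the state. Thus $G^0$ and $G^1$ are $N^{CJ}$-Lipschitz in $X_\nu$. Up to an error $1/N$, it suffices to consider a net of states of log-cardinality $\Op(1)$. The function $G^0$ does not involve $f$. Lemma \ref{lem:bern} with $t\prec1$ and a union bound therefore show that its bootstrap mean is $\Op(s)$. For $G^1$ we also take a union over $\mathcal H$, using $t\prec K$. Its bootstrap mean is then
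\[
\Op\big((Ks)^{1/4}\sqrt{K/n}+K/n\big)=\Op\big(s(K^{3/4}s^{1/4}+Ks)\big)=\Op(s),
\]
because $K\le2N^{1/8}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:above}}

Under the conditions of Lemma \ref{lem:drift}, expanding the fourth power gives
\[
\E^*\big[(Y_k+\delta Y)^4-Y_k^4\mid I_1,\dots,I_k\big]\le\Delta\big(-4\lambda Y_k^4+N^{o(1)}(Y_k^2+s)\big)\le N^{o(1)}\Delta K^{-1/2}.
\]
The last step maximizes a quadratic in $Y_k^2$. Stop at the first cycle boundary at which $|Y|>K^{-1/16}$ or $|X^2|>A/2+2$, or at the last cycle boundary if there is none. Since $Y_0=0$ and there are at most $N$ cycles, the stopped value of $Y^4$ has expectation $\Op(K^{-1/2})$. By Markov's inequality, the first condition causes a stop with probability $\Op(K^{-1/4})$.

The benchmark does not depend on the strategy. By \eqref{eq:exit}, applied to the constant strategy $\hat p$ with exponent $1/2$ in place of $\eps$, the second condition has probability $\Op(N^{-1/12})$. Within any cycle, complete or not, $Y$ moves by $\Op(s)$. Hence, with bootstrap probability $1-\Op(N^{-\eps/8})$,
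\begin{equation}\label{eq:track}
\max_k|Y_k|\le2N^{-\eps/32}\quad\text{and}\quad X_k\in\K_{A-1}\text{ for all }k.
\end{equation}

It remains to replace \eqref{eq:policy} by an LFNN. Mollify the strategy in the wealth variables, mix it slightly with equal weights, and join the dates by a smooth partition of unity. This gives smooth maps with values in the open simplex. They approximate the strategy uniformly on $\mathcal B$ at all dates, and their Lipschitz constants in wealth are $\Op(K/s)$. On the open simplex, the map \eqref{eq:psi} has the smooth right inverse
\[
o_l=\log p_l\quad(l\le d),\qquad o_{d+1}=\mathrm{Sigmoid}^{-1}\Big(\sum_{l\le N_l}p_l/p_{max}\Big).
\]
Sigmoid networks with one hidden layer approximate any $C^1$ function, together with its first derivatives, uniformly on compact sets \citep[Theorem 3]{Hornik}. There are therefore LFNNs with one hidden layer that are arbitrarily close to \eqref{eq:policy} on $\mathcal B$ and have Lipschitz constant in wealth $\Op(N^{1/2+\eps/2})$.

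For distinct dates, the gain condition holds automatically, because allocations are bounded and $N^{1/2+\eps}s\to\infty$. So these networks belong to $\Pi(N^{1/2+\eps})$. The law $\Pp^*$ has finitely many paths, and those satisfying \eqref{eq:track} stay in the interior of $\mathcal B$. By continuity, a close enough network has $\max_k|Y_k|\le N^{-\eps/40}$ on all of those paths.\qed

\subsection{Proof of Corollary \ref{cor:above}}\label{app:cor}

On the paths just described, $e^{\beta t_k}\hat W_k-W_k\prec N^{-\eps/40}$ for all $k$. Since $0\le F_{CS}\le F_{CD}\le1$, part (i) follows.

For (ii), we use the original dynamics \eqref{eq:dyn} and the risk-neutral law $\Pp^0$. For every admissible strategy, $\E^0W_k=\E^0\hat W_k=w_0+ct_k$. The second moments of both wealths are bounded uniformly in $N$, because $\E^0(p^\top e^Z)^2\le1+C\Delta$ for admissible weights. Put
\[
\Upsilon=\Delta\sum_{k=1}^N(e^{\beta t_k}\hat W_k-W_k)^+ .
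\]
Then $\E^0\Upsilon\ge c_4:=w_0\beta T^2/2$ and $\E^0\Upsilon^2\le C$. By the Paley--Zygmund inequality, the event $\{\Upsilon\ge c_4/2\}$ has $\Pp^0$-probability bounded below. The density of $\Pp^0$ with respect to the true law has a second moment that does not depend on $N$. By the Cauchy--Schwarz inequality, the true probability of this event is bounded below as well. On this event, $F_{CD}\ge F_{CS}\ge1\wedge c_4^2/(4T)$.\qed

\begin{remark}\label{rem:iid}
(The case $b=1$) Let $\bar R$ and $\hat\Sigma_R$ be the empirical mean and covariance of the historical simple returns $R_i$. Then $\bar R=O_P(\Delta)$ and $\hat\Sigma_R/\Delta\to\Sigma$ in probability. With probability tending to one, the weights $1-\bar R^\top\hat\Sigma_R^{-1}(R_i-\bar R)$ lie in $[0,2]$. They have empirical mean one and second moment $1+O_P(\Delta)$, and they center the returns. For $b=1$, their product along a path defines a risk-neutral law whose density with respect to $\Pp^*$ has second moment $O_P(1)$. The argument for (ii) then shows that $\inf_p\E_p^*F_{CS}$ is bounded away from zero in probability, with no restriction on the gain.
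\end{remark}

\end{document}
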